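\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage[USenglish]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\cost}{cost}
\newcommand{\problem}[1]{\textnormal{\textsc{#1}}}
\newcommand{\cclass}[1]{\textnormal{\textsf{#1}}}
\newcommand{\CCVS}{\problem{Correlation Clustering with Permissive Vertex Splitting}}
\newcommand{\MCVS}{\problem{Multicut with Vertex Splitting}}
\newcommand{\BOCC}{\problem{Bounded-Overlap Correlation Clustering}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{brule}{Branching rule}

\title{Correlation Clustering with Vertex Splitting:\\ Stars Are the Only Obstacle}
\author{Claude}
\date{Autonomous unpublished manuscript}

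\begin{document}

\maketitle

\begin{abstract}
\CCVS{} is known to be \cclass{NP}-hard for two splits, by a reduction in which the positive edges form a star whose center ends up in three clusters. We ask whether there is any other obstacle to fixed-parameter tractability, and we show that there is none. We solve the problem in $2^{O(k^4+kq\log(k+q))}n^{O(1)}$ time, even if each vertex has its own bound on the number of clusters it may join. Here $k$ is the number of splits, and $q$ is the largest number of pairwise uncompared positive neighbors of a vertex that may join three clusters. In particular, the problem is fixed-parameter tractable on all inputs if no vertex may be split twice. We obtain a dichotomy for all hereditary classes of positive graphs and all bounds on the overlap. It shows that \MCVS{} on a hereditary class is fixed-parameter tractable if the class excludes a star, and \cclass{para-NP}-hard otherwise.
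\end{abstract}

\section{Introduction}
\label{sec:intro}

In \problem{Correlation Clustering}~\cite{bansal,demaine}, some pairs of objects are marked as similar (\emph{blue}), some as dissimilar (\emph{red}), and nothing is known about the remaining (\emph{neutral}) pairs. The goal is a partition of the objects that contradicts at most $k$ marks. This problem is equivalent to \problem{Edge Multicut}~\cite{demaine}, so it is fixed-parameter tractable in $k$ by the theorems of Marx and Razgon~\cite{marxrazgon} and of Bousquet, Daligault, and Thomass\'e~\cite{bdt}. Chu et al.~\cite{chu} recently lowered the running time to $k^{O(k)}n^{O(1)}$.

A partition cannot describe an object that has several roles. Abu-Khzam et al.~\cite{abukhzam} therefore allowed vertices to be \emph{split} into copies which join different clusters. Bentert, Crane, Drange, Reidl, and Sullivan~\cite{bentert} brought this idea to incomplete data. In their problem \CCVS{}, each blue or red edge has to survive on at least one copy of a split vertex. They showed that this problem is equivalent to \MCVS{}, and that it has a polynomial kernel when there are no neutral pairs. With neutral pairs, however, it is \cclass{NP}-hard already for $k=2$. It thus appears that the tractability of \problem{Multicut} is lost once cutting is replaced by splitting.

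Their hard instances are very special. The blue graph is a single star, and splitting its center into three copies amounts to 3-coloring the red graph on its leaves. Finding the cut plays no role, since the vertex to be split is known in advance. This raises the question that we study: \emph{is the star the only reason why splitting is harder than cutting?}

There are reasons to doubt it. The cost of a split vertex depends on how many clusters it joins, so it is not enough to separate the red pairs. We must also decide which of the separated parts to put back together, and the red edges between the parts constrain these decisions. Even if no vertex has more than two copies, a split vertex restricts all of its neighbors to a list of two clusters, and thus cannot be deleted and forgotten.

We nevertheless answer the question affirmatively. Call a blue star \emph{neutral} if all pairs of its leaves are neutral. We let every vertex have its own bound on the number of its copies, and we let $q$ be the largest number of leaves in a neutral star whose center may have three or more copies. Our main result is an algorithm with running time $2^{O(k^4+kq\log(k+q))}n^{O(1)}$ (Theorem~\ref{thm:main}). The problem is therefore fixed-parameter tractable in $k$ in each of the following settings:
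\begin{itemize}
\item the input is arbitrary, and each vertex may join at most two clusters;
\item the blue graph excludes some induced star, for example because it has bounded degree, and the red graph is arbitrary;
\item the graph of neutral pairs has bounded clique number.
\end{itemize}
To our knowledge, tractability was previously known only for complete information~\cite{bentert}, where $q\le1$. Together with the known reduction, our algorithm determines the parameterized complexity for every hereditary class of blue graphs and every bound on the overlap (Theorem~\ref{thm:dichotomy}). This includes the effect of limiting the number of clusters per vertex, which Bentert et al.\ mention as a direction for future work. The tractable side still contains \problem{Edge Multicut}, and it presumably has no polynomial kernel.

Limits on the number of copies of a vertex have been considered for edge-colored clustering~\cite{crane} and for splitting into forests and cluster graphs~\cite{kumar}. The structure of the neutral pairs has been used to obtain kernels for \problem{Correlation Clustering} without splits~\cite{bodlaender,garvardt}. Technically, the closest work is that of Marx and Razgon~\cite{marxrazgon}, whose outline we follow: apply iterative compression, reduce to components with two terminals, cover the regions cut off from the terminals by important separators, and finish with \problem{Almost 2-SAT}. As in Chu et al.~\cite{chu}, we branch on farthest isolating cuts and select important separators by coloring vertices.

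This outline does not suffice here. Since split vertices cannot be deleted, there may be unboundedly many components that each see three or more clusters, and we do not know which of them a solution modifies. We leave these components out of the 2-CNF formula and represent their effect by unit clauses. A Helly-type lemma (Lemma~\ref{lem:helly}) shows that if these clauses cannot be afforded, then a bounded number of them are to blame. This gives a small set of vertices on which to branch.

\section{Preliminaries}
\label{sec:prelims}

An \emph{incomplete correlation graph} $G=(V,B,R)$ consists of $n$ vertices and disjoint sets $B$ and $R$ of blue and red edges. All other pairs are neutral. Unless we mention red edges explicitly, neighbors, paths, and connectivity refer to the \emph{blue graph} $(V,B)$. We write $N(A)$ for the set of vertices outside $A$ with a neighbor in $A$, and we recall that $|N(\cdot)|$ is submodular.

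An \emph{overlapping clustering} of $G$ is a family of subsets of $V$, called clusters, with union $V$, such that each blue edge lies inside a cluster and each red edge $uv$ has distinct clusters $X\ni u$ and $Y\ni v$. Its cost is the total size of the clusters minus $n$. Bentert et al.~\cite[Lemma~1]{bentert} show that $G$ can be clustered with $k$ permissive splits exactly when it has an overlapping clustering of cost $k$. The copies of a vertex correspond to the clusters containing it. We work with this formulation and add \emph{overlap bounds}.

\medskip
\noindent\fbox{\parbox{0.96\textwidth}{\BOCC\\[1mm]
\textbf{Input:} An incomplete correlation graph $G=(V,B,R)$, a function $c\colon V\to\{1,2,\dots,\infty\}$, and an integer $k\ge0$.\\
\textbf{Problem:} Is there an overlapping clustering of cost at most $k$ in which each vertex $v$ lies in at most $c(v)$ clusters?}}
\medskip

For $c\equiv\infty$ this is \CCVS{}. Equivalently, it is \MCVS{} on the graph $(V,B)$ with terminal pairs $R$~\cite[Theorems~1 and~2]{bentert}.

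\begin{definition}
A \emph{neutral star} consists of a \emph{center} $v$ and a set of blue neighbors of $v$, its \emph{leaves}, any two of which form a neutral pair. We denote by $q$ the largest number of leaves of a neutral star whose center $v$ has $c(v)\ge3$. If there is no such vertex, then $q=0$.
\end{definition}

It is convenient to record, for each vertex, the names of its clusters.

\begin{definition}
A \emph{labeling} of $W\subseteq V$ assigns to each $v\in W$ a nonempty finite set $L(v)$ of at most $c(v)$ labels. It is \emph{valid} if
\begin{itemize}
\item $L(u)\cap L(v)\ne\emptyset$ for each blue edge $uv$ inside $W$, and
\item no red edge $uv$ inside $W$ has $L(u)=L(v)=\{i\}$ for a label $i$.
\end{itemize}
Its cost is $\cost(L)=\sum_{v\in W}(|L(v)|-1)$. A vertex $v\in W$ is \emph{unsplit} if $|L(v)|=1$ and \emph{split} otherwise. A \emph{solution} is a valid labeling of $V$ of cost at most $k$.
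\end{definition}

\begin{lemma}
An instance of \BOCC{} is a yes-instance if and only if it has a solution.
\end{lemma}
\begin{proof}
Given a clustering, label each vertex by the clusters containing it. Conversely, given a solution $L$, take the distinct nonempty sets $X_i=\{v\mid i\in L(v)\}$ as clusters. If a set $X$ arises from two or more labels, add the clusters $\{v\}$ for all $v\in X$. Then each $v$ lies in at most $|L(v)|$ clusters, and each blue edge lies inside a cluster. For a red edge $uv$ there are distinct labels $i\in L(u)$ and $j\in L(v)$. The required clusters are $X_i$ and $X_j$ if these differ, and $\{u\}$ and $X_j$ otherwise.
\end{proof}

We use three known tools. In a 2-CNF formula, clauses have one or two literals and may be repeated.

\begin{proposition}[\cite{razgon}]\label{prop:2sat}
Given a 2-CNF formula with $m$ clauses, one can find an assignment violating at most $k$ clauses, or decide that there is none, in $2^{O(k)}m^{O(1)}$ time.
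\end{proposition}

\begin{proposition}[\cite{chitnis}]\label{prop:family}
For $1\le a\le b$, one can construct in $2^{O(a\log(a+b))}n\log n$ time a family of $2^{O(a\log(a+b))}\log n$ subsets of $V$ with the following property. For all disjoint $X,Y\subseteq V$ with $|X|\le a$ and $|Y|\le b$, some member contains $X$ and is disjoint from $Y$.
\end{proposition}

Given $W,F\subseteq V$, call a set $C\subseteq V\setminus W$ \emph{enclosed} if $|N(C)|\le k$ and $N(C)$ is disjoint from $W\cup F$. A nonempty connected enclosed set $C$ is \emph{important} if no connected enclosed set $C'\supsetneq C$ has $|N(C')|\le|N(C)|$. The neighborhoods of the important sets containing $v$ are the important $v$--$W$ separators~\cite{marx} of size at most $k$, where the vertices of $F$ are made undeletable by replacing each with a clique of $k+1$ twins.

\begin{proposition}[\cite{chen,marxrazgon}]\label{prop:important}
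Each vertex lies in at most $4^k$ important sets, and all important sets can be listed in $4^kn^{O(1)}$ time.
\end{proposition}

\section{Lower Bounds}
\label{sec:lower}

We first recall the reduction of Bentert et al., in order to record that it needs only three clusters per vertex.

\begin{proposition}[{\cite[Theorem~3]{bentert}}]\label{prop:star}
For each $\ell\in\{3,4,\dots,\infty\}$, \BOCC{} is \cclass{NP}-hard even if $c\equiv\ell$, $k=2$, and the blue graph is a star.
\end{proposition}
\begin{proof}
Color the edges of a graph $H$ red, and add a vertex $a$ with blue edges to all of $H$. A 3-coloring of $H$ gives a solution with $L(a)=\{1,2,3\}$. Conversely, a solution $L$ splits at most $3-|L(a)|$ vertices of $H$. Give each of them a private color, and color all other vertices of $H$ by their labels, which lie in $L(a)$. This is a 3-coloring.
\end{proof}

Since $q\le|V(H)|$, the Exponential Time Hypothesis~\cite{ipz} rules out a running time of $f(k)\,2^{o(q)}n^{O(1)}$. We next show that the instances without large stars are still at least as hard as \problem{Edge Multicut}, which asks for at most $k$ edges whose deletion separates all given terminal pairs.

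\begin{proposition}\label{prop:multicut}
For each $\ell\in\{2,3,\dots,\infty\}$, \problem{Edge Multicut} reduces in polynomial time, with the same $k$, to \BOCC{} with $c\equiv\ell$ and a claw-free blue graph. Hence, this case has no polynomial kernel unless $\cclass{NP}\subseteq\cclass{coNP/poly}$.
\end{proposition}
\begin{proof}
Let $H$ be the input graph, where we may assume $k\le|E(H)|$. Create a set $Q_v$ of $k+1$ vertices for each vertex $v$ of $H$, and a vertex $x_e$ for each edge $e$. Make each set $Q_v\cup\{x_e\mid v\in e\}$ a blue clique. For each terminal pair $\{s,t\}$, add all red edges between $Q_s$ and $Q_t$. Each blue neighborhood is covered by two cliques, so there is no induced claw.

Given a multicut, label $Q_v$ by the component of $v$ after the deletion, and label $x_{uv}$ by the components of $u$ and $v$. The cost is at most the size of the multicut. Conversely, in a solution each $Q_v$ has unsplit vertices, and they share a label $i_v$. Terminal pairs receive different labels, and $x_{uv}$ is split whenever $i_u\ne i_v$. The edges $uv$ with $i_u\ne i_v$ thus form a multicut of size at most $k$. The last statement follows from the same lower bound for \problem{Edge Multicut}~\cite{cygan}.
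\end{proof}

\section{Small Neutral Stars}
\label{sec:algorithm}

We now develop the algorithm. It labels a growing set of vertices by branching and sorts the components of the unlabeled part into three types. These are treated in Sections~\ref{sec:wild}--\ref{sec:anchored}, and Section~\ref{sec:together} bounds the size of the search tree.

Throughout, we assume that $k\ge1$ and that we are given a set $W_0$ of at most $k+1$ vertices such that \emph{no red edge has both endpoints in the same component of $G-W_0$}. Iterative compression will provide this set.

A \emph{state} is a pair $(W,L)$, where $W\supseteq W_0$ and $L$ is a valid labeling of $W$ of cost at most $k$. It is \emph{extendable} if some solution extends $L$. To \emph{branch on} $M\subseteq V\setminus W$ means to generate all states $(W\cup M,L')$ in which $L'$ extends $L$, up to renaming the labels that $L$ does not use. We call these states \emph{children}. A state is extendable if and only if one of these children is.

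\begin{definition}
Let $(W,L)$ be a state. A vertex $w\in W$ is \emph{wide} if $|L(w)|\ge3$. A \emph{piece} is the vertex set $K$ of a component of $G-W$, and its \emph{legs} are the vertices of $N(K)$ that are not wide. A piece is
\begin{itemize}
\item \emph{binary} if its legs carry at most two labels in total,
\item \emph{anchored} if it is not binary and some label is common to all its legs, and
\item \emph{wild} otherwise.
\end{itemize}
\end{definition}

No piece contains a red edge. The common label of an anchored piece is unique, since each leg has at most two labels.

Our first rule will let us ignore the wide vertices. Its analysis is the only place where $q$ appears. A wide vertex $w$ is \emph{settled} if each neighbor $u\notin W$ of $w$ has an unsplit neighbor $w'\in W$ with $L(w')\subseteq L(w)$. In this case $w'$ is a leg, and the constraint of the blue edge $uw$ follows from that of $uw'$. A settled vertex remains settled in all children.

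\begin{brule}\label{rule:wide}
If a wide vertex $w$ is not settled, choose a neighbor $u\notin W$ of $w$ that violates the condition above and branch on $\{u\}$.
\end{brule}

We measure the progress of the other rules by a packing of paths.

\begin{definition}
For a label $i$, an \emph{$i$-path} is a path inside a piece, possibly a single vertex, whose first vertex is adjacent to a leg $w$ with $L(w)=\{i\}$ and whose last vertex is adjacent to a leg $w'$ with $i\notin L(w')$. Let $\mu_i(K)$ be the largest number of vertex-disjoint $i$-paths in the piece $K$, and let $\mu=\sum_K\sum_i\mu_i(K)$.
\end{definition}

These numbers can be computed by maximum flows.

\begin{lemma}\label{lem:mu}
Every extendable state has $\mu\le2k$.
\end{lemma}
\begin{proof}
Let $L^*$ be a solution extending $L$. The last vertex of an $i$-path cannot have the label set $\{i\}$. The first vertex $v$ of the path with $L^*(v)\ne\{i\}$ has a neighbor with label set $\{i\}$, so $v$ is split and $i\in L^*(v)$. Hence, $\mu$ is at most the sum of $|L^*(v)|$ over all split vertices, which is at most $2k$.
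\end{proof}

For a child of $(W,L)$ and a piece $K$ of $(W,L)$, let $\mu'_i(K)$ be the largest number of vertex-disjoint $i$-paths of the child inside $K$. The measure of the child is then $\mu'=\sum_K\sum_i\mu_i'(K)$.

\begin{lemma}\label{lem:monotone}
Let $(W',L')$ be a child of $(W,L)$ in which all vertices of $W'\setminus W$ are unsplit.
\begin{enumerate}
\item[(a)] Let $a,b\in W'$ be such that $L'(a)=\{i\}$, $i\notin L'(b)$, and $b$ is not wide. If the interior of an $a$--$b$ path avoids $W$, then this interior contains an $i$-path of the child.
\item[(b)] We have $\mu'_i(K)\ge\mu_i(K)$ for all $i$ and $K$.
\item[(c)] Let $v\in K\cap W'$ and $L'(v)=\{j\}$. If no leg of $K$ has the label set $\{j\}$ and some leg of $K$ lacks the label $j$, then $\mu'>\mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), list the vertices of $W'$ along the path. All but $b$ are unsplit, so the list has consecutive members $a',b'$ with $L'(a')=\{i\}$ and $i\notin L'(b')$. They are not adjacent, because $L'$ is valid. The segment strictly between them is an $i$-path of the child. Applying (a) to the $i$-paths of $(W,L)$, extended by their two legs, gives (b). In (c) we have $\mu_j(K)=0$. Applying (a) to a path from $v$ through $K$ to a leg that lacks $j$ gives $\mu'_j(K)\ge1$, and (b) completes the proof.
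\end{proof}

A child is \emph{better} than its parent if its pair $(\cost(L'),\mu')$ is lexicographically larger than $(\cost(L),\mu)$. By Lemma~\ref{lem:monotone}(b), this pair is never smaller.

\subsection{Wild Pieces}
\label{sec:wild}

We remove the wild pieces with two rules. By Lemma~\ref{lem:monotone}(c), the first one produces only better children.

\begin{brule}\label{rule:seed}
If a wild piece has no unsplit leg, branch on one of its vertices.
\end{brule}

Now let $K$ be a wild piece with an unsplit leg. For a label $i$, let $T_i$ be the set of legs of $K$ with label set $\{i\}$, and let $O_i$ be the set of legs of $K$ that lack $i$. Since $K$ is wild, $O_i\ne\emptyset$. An \emph{$i$-region} is a set $A\subseteq K$ with no neighbor in $O_i$. Its boundary $\partial_i(A)$ consists of the vertices of $K\setminus A$ with a neighbor in $A\cup T_i$. The region is \emph{rooted} if each of its components has a neighbor in $T_i$.

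The boundary of an $i$-region meets every $i$-path in $K$. Conversely, if $S\subseteq K$ meets all these paths, then the vertices reachable in $K-S$ from the neighbors of $T_i$ form an $i$-region with boundary inside $S$. By Menger's theorem, the smallest boundary of an $i$-region thus has size $\mu_i(K)$. We call the regions attaining this size \emph{tight}. The function $|\partial_i(\cdot)|$ is submodular, so a union of tight $i$-regions is tight. Removing the components without a neighbor in $T_i$ also preserves tightness. Hence, there is a rooted tight $i$-region $A_i$ that contains all others. It is the side of $T_i$ in the minimum cut farthest from $T_i$, and it can be computed by a maximum flow. If $T_i=\emptyset$, then $A_i$ and its boundary are empty.

Let $M_K=\bigcup_i\partial_i(A_i)$. This set is nonempty, because $\mu_i(K)\ge1$ for the label $i$ of an unsplit leg.

\begin{brule}\label{rule:wild}
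If there are wild pieces and each has an unsplit leg, branch on the union of the sets $M_K$ over all wild pieces $K$.
\end{brule}

The rule branches on at most $\mu$ vertices. To analyze it, we need a version for vertex cuts of the Pairwise Intersection Only Lemma of He, Huang, and Saranurak~\cite{he}. We include a proof, since in our setting a split leg may be adjacent to the regions of both of its labels.

\begin{lemma}\label{lem:triple}
No vertex of $K$ lies in three of the sets $A_i$.
\end{lemma}
\begin{proof}
Consider three labels, say $1,2,3$, and let $C_i=A_i\cup\partial_i(A_i)$. Define $A_1'=A_1\setminus(C_2\cup C_3)$, and define $A_2'$ and $A_3'$ symmetrically. Each $A_i'$ is an $i$-region.

Let $v\in\partial_1(A_1')$. Then $v\in C_1$. Moreover, $v\notin A_2$, since a vertex of $A_2$ has no neighbor in $K\setminus C_2\supseteq A_1'$ and none in $O_2\supseteq T_1$. Likewise, $v\notin A_3$. Finally, if $v\in A_1$, then $v\in\partial_2(A_2)\cup\partial_3(A_3)$, because $v\notin A_1'$.

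For $v\in K$, let $a(v)$, $b(v)$, and $b'(v)$ count the labels $i\in\{1,2,3\}$ with $v\in A_i$, $v\in\partial_i(A_i)$, and $v\in\partial_i(A_i')$, respectively. The previous paragraph gives
\[
b'(v)\le
\begin{cases}
b(v) & \text{if } a(v)=0,\\
\min\{1,b(v)\} & \text{if } a(v)=1,\\
0 & \text{if } a(v)\ge2.
\end{cases}
\]
Since the $A_i$ are tight, $\sum_v b'(v)\ge\sum_v b(v)$. Thus $b'(v)=b(v)$ for all $v$. A vertex of $C_1\cap C_2\cap C_3$ has $a(v)+b(v)=3$, so it must have $a(v)\in\{0,3\}$.

Suppose that $v\in A_1\cap A_2\cap A_3$. Each neighbor of $v$ in $A_1$ lies in $C_1\cap C_2\cap C_3$, and therefore in $A_1\cap A_2\cap A_3$. It follows that the whole component of $A_1$ containing $v$ lies in $A_2$. But this component has a neighbor in $T_1\subseteq O_2$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:wild}
Each child produced by Rule~\ref{rule:wild} is better or has no wild piece.
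\end{lemma}
\begin{proof}
Let $(W',L')$ be a child that is not better. Then all new vertices are unsplit, and $\mu'_i(K)=\mu_i(K)$ for all $i$ and $K$ by Lemma~\ref{lem:monotone}(b). Pieces that were not wild keep their vertices and legs, so we fix a wild piece $K$ of the parent. Let $i$ be any label.

We first show that no $v\in\partial_i(A_i)$ has $L'(v)=\{i\}$. Suppose otherwise. By Menger's theorem, some set $S\subseteq K\setminus M_K$ of size $\mu'_i(K)=\mu_i(K)$ meets all $i$-paths of the child in $K$. By Lemma~\ref{lem:monotone}(a), $S$ meets every path in $K$ that starts at $v$ or at a neighbor of $T_i$ and ends at a neighbor of $O_i$. Hence, the vertices reachable in $K-S$ from $v$ or from the neighbors of $T_i$ form an $i$-region $A$ with $\partial_i(A)\subseteq S$. This region is tight, and so is $A\cup A_i$. As $v$ has a neighbor in $A_i\cup T_i$, the component of $A\cup A_i$ containing $v$ has a neighbor in $T_i$. The maximality of $A_i$ now gives $v\in A_i$, a contradiction.

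We next show that every $v\in M_K$ with $L'(v)=\{i\}$ lies in $A_i$. Otherwise, $v\notin A_i\cup\partial_i(A_i)$ by the first step. On each $i$-path of the parent in $K$, the segment before the first vertex of $\partial_i(A_i)$ lies in $A_i$. By the first step and Lemma~\ref{lem:monotone}(a), this segment contains an $i$-path of the child. So $A_i$ contains $\mu_i(K)$ disjoint $i$-paths of the child. Now follow a path from $v$ through $K$ to $O_i$, and stop at the first vertex of $\partial_i(A_i)\cup O_i$. This path avoids $A_i$, and it contains another $i$-path of the child by Lemma~\ref{lem:monotone}(a). Thus $\mu'_i(K)>\mu_i(K)$, a contradiction.

Finally, let $K'\subseteq K$ be a piece of the child, and let $I$ be the set of labels of its unsplit legs. Since $K$ is connected and $M_K\ne\emptyset$, we have $I\ne\emptyset$. For each $i\in I$, the second step shows that $K'$ has a neighbor in $A_i\cup T_i$. As $K'$ is connected and avoids $\partial_i(A_i)$, we get $K'\subseteq A_i$. Lemma~\ref{lem:triple} yields $|I|\le2$. Furthermore, each split leg of $K'$ is a leg of $K$ and lies outside $O_i$ for all $i\in I$, so its label set contains $I$. If $|I|=1$, then all legs of $K'$ have a common label. If $|I|=2$, then each split leg has the label set $I$, and $K'$ is binary. In neither case is $K'$ wild.
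\end{proof}

\subsection{Binary Pieces}
\label{sec:binary}

In this subsection and the next, $(W,L)$ is a state without wild pieces in which all wide vertices are settled. We may therefore disregard the blue edges between pieces and wide vertices when checking validity. Let $V_b$ be the union of the binary pieces and $V_a$ the union of the anchored pieces.

For each binary piece $K$, fix distinct labels $s_K$ and $t_K$ that include all labels of its legs. Also fix a label $0_K$ that is used for nothing else. When we consider a vertex of $V_b$, the letter $K$ denotes its piece.

\begin{definition}
A \emph{draft} is a valid labeling $D$ of $W\cup V_b$ of cost at most $k$ that extends $L$ and has $D(v)\subseteq\{s_K,t_K,0_K\}$ for all $v\in V_b$. It \emph{follows} a solution $L^*$ if $D(v)=\{i\}$ implies $L^*(v)=\{i\}$ for all $v\in V_b$ and $i\in\{s_K,t_K\}$.

A \emph{template} $\tau$ assigns to each $v\in V_b$ a nonempty subset of $\{s_K,t_K,0_K\}$ of size at most $c(v)$, other than $\{s_K\}$ and $\{t_K\}$. A draft $D$ \emph{fits} $\tau$ if $D(v)\in\{\{s_K\},\{t_K\},\tau(v)\}$ for all $v\in V_b$.
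\end{definition}

A draft splits at most $k$ vertices, but it may give the label set $\{0_K\}$ to arbitrarily many. We find these vertices by the shadow-covering method of~\cite{marxrazgon,chu}. Its usual pushing argument could add a label to a vertex that has already reached its overlap bound. We avoid this by first guessing a set $F$ onto which we do not push.

\begin{lemma}\label{lem:templates}
In $2^{O(k^2)}n^{O(1)}$ time, one can list $2^{O(k^2)}\log^4n$ templates such that each solution extending $L$ is followed by a draft that fits one of them.
\end{lemma}
\begin{proof}
Let $\mathcal S$ be the family of Proposition~\ref{prop:family} for $a=k$ and $b=k4^k$. We list one template for each choice of $F_0,P,Q_1,Q_2\in\mathcal S$. Let $F=F_0\cup\{v\mid c(v)=1\}$. Let $Z$ be the union of all sets $C\subseteq V_b$ that are important with respect to $W$ and $F$ and satisfy $N(C)\subseteq P$. For $v\in Z$, set $\tau(v)=\{0_K\}$. For $v\in V_b\setminus Z$, let membership in $Q_1$ and $Q_2$ encode one of the four subsets of $\{s_K,t_K,0_K\}$ of size at least two. Let $\tau(v)$ be this subset if its size is at most $c(v)$, and $\{0_K\}$ otherwise. The bounds on the number and the time follow from Propositions~\ref{prop:family} and~\ref{prop:important}.

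Let $L^*$ be a solution extending $L$. Restrict it to $W\cup V_b$, and within each binary piece $K$ replace all labels other than $s_K$ and $t_K$ by $0_K$. No label set grows in size, and blue edges inside $K$ or from $K$ to a leg keep a common label. The only new singletons are of the form $\{0_K\}$, and they are harmless because $K$ contains no red edge. We have thus obtained a draft that follows $L^*$.

Among all drafts that follow $L^*$, choose $D$ such that the set
\[
Z^*=\{v\in V_b\mid D(v)=\{0_K\}\}
\]
is as large as possible. Let $X$ be the set of vertices of $V_b$ that $D$ splits, so $|X|\le k$, and let $X_0=N(Z^*)$. Each vertex of $X_0$ carries a label $0_K$ and lies outside $Z^*$. Hence $X_0\subseteq X$. Choose $F_0\in\mathcal S$ containing $X\setminus X_0$ and disjoint from $X_0$. For the resulting set $F$, the set $Z^*$ is enclosed. We claim that
\begin{equation}\label{eq:push}
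\text{no enclosed set $Z'$ with $Z^*\subsetneq Z'\subseteq V_b$ has $|N(Z')|\le|X_0|$.}
\end{equation}
Given such a set, note that $N(Z')\subseteq V_b$. Change $D$ by assigning $\{0_K\}$ to each vertex of $Z'$ and adding $0_K$ to the label set of each vertex of $N(Z')$. A blue edge with an endpoint in $Z'$ now has $0_K$ at both ends, and no other blue edge loses a label. The new singletons are harmless as before. Only the vertices of $N(Z')\setminus X_0$ can get a larger label set. They lie outside $F$, so they were unsplit and have overlap bound at least two. The vertices of $X_0\setminus N(Z')$ lie in $Z'$ and are no longer split. Thus the cost changes by at most
\[
|N(Z')\setminus X_0|-|X_0\setminus N(Z')|\le0.
\]
The result is a draft that follows $L^*$ and contradicts the choice of $D$. This proves~\eqref{eq:push}.

Each component $C$ of $Z^*$ is enclosed, and we show that it is important. Suppose that a connected enclosed set $C'\supsetneq C$ has $|N(C')|\le|N(C)|$. Then $C'\subseteq V_b$ and $C'\not\subseteq Z^*$. Since $N(C)\subseteq N(Z^*\cap C')$, submodularity gives
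\[
|N(Z^*\cup C')|\le|X_0|+|N(C')|-|N(Z^*\cap C')|\le|X_0|.
\]
So $Z^*\cup C'$ contradicts~\eqref{eq:push}.

By Proposition~\ref{prop:important}, at most $k4^k$ important sets meet $X$. Each such set $C$ has a vertex in $N(C)\setminus X_0$, since otherwise $Z^*\cup C$ contradicts~\eqref{eq:push}. Pick one such vertex for each $C$, and choose $P\in\mathcal S$ containing $X_0$ and none of the picked vertices. Then $Z^*\subseteq Z$ and $X\cap Z=\emptyset$. Finally, choose $Q_1,Q_2\in\mathcal S$ that encode $D(v)$ for each $v\in X$. Then $D$ fits the resulting template.
\end{proof}

Once a template is fixed, all constraints can be written as 2-clauses. Let $k'=k-\cost(L)$.

\begin{lemma}\label{lem:formula}
For each template $\tau$, one can construct in polynomial time a 2-CNF formula $\Psi_\tau$, with variables $x_{v,i}$ for $v\in V_b$ and $i\in\{s_K,t_K\}$, such that the assignments violating at most $k'$ clauses correspond one-to-one to the drafts $D$ that fit $\tau$. Under this correspondence, $x_{v,i}$ is true if and only if $D(v)=\{i\}$.
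\end{lemma}
\begin{proof}
If both variables of $v$ are false, we read this as $D(v)=\tau(v)$. We include $k+1$ copies of each of the following \emph{hard} clauses, where $s=s_K$ and $t=t_K$.
\begin{enumerate}
\item For each $v\in V_b$, the clause $\neg x_{v,s}\lor\neg x_{v,t}$.
\item For each ordered pair $(u,v)$ of adjacent vertices of $K$, the clause $\neg x_{u,s}\lor\neg x_{v,t}$ and the clauses $\neg x_{u,i}\lor x_{v,i}$ for $i\in\{s,t\}\setminus\tau(v)$. If $\tau(u)=\{0_K\}$ and $\tau(v)=\{s,t\}$, also the clause $x_{u,s}\lor x_{u,t}$.
\item For each $v\in K$ adjacent to a leg $w$, the clauses $\neg x_{v,i}$ for $i\in\{s,t\}\setminus L(w)$. If $\tau(v)\cap L(w)=\emptyset$, also the clause $\bigvee_{i\in L(w)}x_{v,i}$.
\item For each red edge $uv$ inside $V_b$, the clause $\neg x_{u,i}\lor\neg x_{v,i}$ for each $i$ for which both variables exist. For each red edge $vw$ with $v\in V_b$, $w\in W$, and $L(w)=\{i\}$, the clause $\neg x_{v,i}$ if this variable exists.
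\end{enumerate}
The first group makes $D$ well defined. The second group forbids exactly the pairs of disjoint label sets on a blue edge inside a piece. To see this, note that $\tau(u)$ and $\tau(v)$ are disjoint only if, up to symmetry, $\tau(u)=\{0_K\}$ and $\tau(v)=\{s,t\}$. In this case $\tau(u)$ is disjoint from all three options for $v$, so it is correct to forbid it outright. The third group expresses the blue edges to legs. The fourth group expresses the red edges, since no red edge can have the same label $0_K$ at both ends. Thus the hard clauses hold if and only if $D$ is valid.

Finally, we add $|\tau(v)|-1$ copies of $x_{v,s}\lor x_{v,t}$ for each $v\in V_b$. Exactly $\cost(D)-\cost(L)$ of these clauses are violated.
\end{proof}

\subsection{Anchored Pieces}
\label{sec:anchored}

For $v\in V_a$, let $d(v)$ be the common label of the legs of its piece. The \emph{default} label sets $\{d(v)\}$ cost nothing and satisfy all blue edges at $V_a$. Through the red edges, however, they impose unit clauses on the formulas $\Psi_\tau$, and there may be arbitrarily many of these. The next lemma shows that few of them matter. It is in the spirit of the anti-isolation lemma for directed cuts~\cite{pilipczuk}, and it uses the view of \problem{Almost 2-SAT} as a directed cut problem with forbidden pairs~\cite{kratsch}.

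\begin{lemma}\label{lem:helly}
Let $\Psi$ be a 2-CNF formula and $r\ge0$ an integer. Call a set of literals \emph{feasible} if some assignment makes all of them true and violates at most $r$ clauses of $\Psi$. Then each inclusion-minimal infeasible set $U$ has size at most $(r+1)4^r+1$.
\end{lemma}
\begin{proof}
Suppose that $|U|\ge(r+1)4^r+2$. For each $\lambda\in U$, there is an assignment $\alpha_\lambda$ that violates at most $r$ clauses and under which $\lambda$ is the only false literal of $U$. Fix $\lambda_0\in U$. By negating variables, we may assume that $\alpha_{\lambda_0}$ sets all variables to false. Then $\lambda_0$ is a positive literal, and all other literals of $U$ are negative. Moreover, at most $r$ clauses consist only of positive literals, and they involve at most $2r$ variables. By the pigeonhole principle, $r+2$ of the assignments $\alpha_\lambda$ with $\lambda\ne\lambda_0$ agree on these variables. We identify assignments with their sets of true variables and call these assignments $E_1,\dots,E_{r+2}$.

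Let $g(E)$ be the number of clauses of the form $\neg x\lor y$ that $E$ violates. This is the cut function of a directed graph, so it is submodular. Let $S_j=E_1\cup\dots\cup E_j$. Since $g(S_1)\le r$, the nonnegative integers $g(S_1),\dots,g(S_{r+2})$ do not strictly decrease. Choose $j$ with $g(S_j\cup E_{j+1})\ge g(S_j)$, and let $E=S_j\cap E_{j+1}$. Submodularity gives $g(E)\le g(E_{j+1})$. If $E$ violates a clause with only negative literals, then so does its superset $E_{j+1}$. On the clauses with only positive literals, $E$ and $E_{j+1}$ agree. Hence, $E$ violates at most $r$ clauses.

The literal $\lambda_0$ is true under all $E_h$, and thus under $E$. Every other literal of $U$ has the form $\neg x$, where $x$ lies in at most one set $E_h$, and thus $x\notin E$. So $U$ is feasible, a contradiction.
\end{proof}

\begin{lemma}\label{lem:anchored}
In $2^{O(k^2)}n^{O(1)}$ time, one can find either a solution or a set $Y\subseteq V_a$ of at most $2^{O(k^2)}\log^4n$ vertices such that each solution $L^*$ extending $L$ has $L^*(v)\ne\{d(v)\}$ for some $v\in Y$.
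\end{lemma}
\begin{proof}
Extend $L$ to $W\cup V_a$ by the default label sets. If this labeling is not valid, then it violates a red edge, and we let $Y$ consist of the endpoints of this edge in $V_a$. Assume now that it is valid.

For each red edge $uv$ with $u\in V_b$ and $v\in V_a$ for which the variable $x_{u,d(v)}$ exists, put the literal $\neg x_{u,d(v)}$ into a set $U$. For each literal of $U$, remember one such vertex $v$ as its \emph{witness}. For each template $\tau$ from Lemma~\ref{lem:templates}, test whether $U$ is feasible for $\Psi_\tau$ and $r=k'$. This can be done by Proposition~\ref{prop:2sat}, after adding each literal $k+1$ times as a unit clause. If a test succeeds, then Lemma~\ref{lem:formula} gives a draft that has no conflict with the default label sets. Together they form a solution.

Otherwise, we compute for each $\tau$ an inclusion-minimal infeasible set $U_\tau\subseteq U$, possibly empty, by trying to remove the literals one at a time. Let $Y$ be the set of witnesses of the literals in $\bigcup_\tau U_\tau$. Lemmas~\ref{lem:templates} and~\ref{lem:helly} give the bound on $|Y|$.

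Let $L^*$ be a solution extending $L$. It is followed by a draft $D$ that fits a listed template $\tau$. The corresponding assignment violates at most $k'$ clauses of $\Psi_\tau$, so it falsifies a literal $\neg x_{u,d(v)}\in U_\tau$ with witness $v\in Y$. Then $D(u)=\{d(v)\}$, and hence $L^*(u)=\{d(v)\}$. As $uv$ is red, $L^*(v)\ne\{d(v)\}$.
\end{proof}

\begin{brule}\label{rule:anchored}
If all wide vertices are settled and no piece is wild, apply Lemma~\ref{lem:anchored}. If it finds a solution, return it. Otherwise, for each $v\in Y$, branch on $\{v\}$ and omit the child in which $v$ has its default label set.
\end{brule}

If the state is extendable and no solution is returned, then one of these children is extendable. Moreover, all of them are better. Indeed, either $v$ is split, or it receives a label set $\{j\}$ with $j\ne d(v)$. In the latter case Lemma~\ref{lem:monotone}(c) applies, since all legs of the piece contain $d(v)$ and no other label is common to all of them.

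\subsection{Fixed-Parameter Algorithm}
\label{sec:together}

It remains to combine the four rules.

\begin{theorem}\label{thm:main}
\BOCC{} can be solved deterministically in $2^{O(k^4+kq\log(k+q))}n^{O(1)}$ time.
\end{theorem}
\begin{proof}
For $k=0$, we check whether some component contains a red edge. Let $k\ge1$. We add the vertices of $G$ one at a time and maintain a solution for the current induced subgraph. Solutions restrict to induced subgraphs, so we can reject as soon as one of them has no solution. Also, $q$ does not increase when passing to an induced subgraph. When a vertex is added, let $W_0$ consist of this vertex and the split vertices of the previous solution. That solution gives the same singleton label set to all vertices of a component outside $W_0$. Hence no such component contains a red edge, as required.

We start from all states with $W=W_0$, up to renaming labels. We discard each state with $\mu>2k$, which is safe by Lemma~\ref{lem:mu}. To every other state we apply the first applicable rule among Rules~\ref{rule:wide}--\ref{rule:anchored}. One of them always applies. An extendable state yields a solution or an extendable child, and $W$ grows in each step. Thus the search finds a solution if there is one.

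Consider a root-to-leaf path of the search tree. We first count the applications of Rule~\ref{rule:wide} on this path. At most $k$ of them create a split vertex. In each of the others, the vertex $u$ chosen for the wide vertex $w$ receives a label set $\{i\}$ with $i\in L(w)$. Fix $w$ and $i$, and consider all vertices obtained in this way. No two of them are joined by a blue edge, since the later one would then not have been chosen. No two are joined by a red edge, since the labeling is valid. So they are the leaves of a neutral star with center $w$. As $c(w)\ge3$, there are at most $q$ of them. The label sets of the wide vertices have total size at most $2k$, so Rule~\ref{rule:wide} is applied at most $2kq+k$ times.

The pair $(\cost(L),\mu)$ never decreases lexicographically along the path, and it takes at most $(k+1)(2k+1)$ values on states that are not discarded. Rules~\ref{rule:seed} and~\ref{rule:anchored} produce only better children. A child of Rule~\ref{rule:wild} that is not better has no new wide vertex and, by Lemma~\ref{lem:wild}, no wild piece. Hence Rule~\ref{rule:anchored} is applied to it next. It follows that Rules~\ref{rule:seed}--\ref{rule:anchored} are applied $O(k^2)$ times, and each application adds at most $2k$ vertices to $W$.

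The label sets of every state in the tree therefore have total size at most $p=O(k^3+kq)$, and we can take all labels from $\{1,\dots,p\}$. A node of the tree is determined by the sequence of label sets assigned on the way to it, together with the vertices of $Y$ chosen in Rule~\ref{rule:anchored}. So the number of nodes is at most
\[
2^{O(p\log p)}\cdot\bigl(2^{O(k^2)}\log^4n\bigr)^{O(k^2)}\le2^{O(k^4+kq\log(k+q))}\,n.
\]
Here we used that $(\log n)^a\le2^{a^2+(\log\log n)^2}=O(2^{a^2}n)$. Each node is processed in $2^{O(k^2+p\log p)}n^{O(1)}$ time, and the search is run $n$ times.
\end{proof}

If $c(v)\le2$ for all $v$, then $q=0$. In general, $q$ is at most the maximum blue degree and at most the size of a largest set of pairwise neutral vertices. This gives the following consequences.

\begin{corollary}
If each vertex may lie in at most two clusters, then \BOCC{} can be solved in $2^{O(k^4)}n^{O(1)}$ time. For arbitrary overlap bounds, it is fixed-parameter tractable in $k$ plus the maximum blue degree, and in $k$ plus the clique number of the graph of neutral pairs.
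\end{corollary}

We can now answer the question from the introduction. A class of graphs is \emph{hereditary} if it is closed under taking induced subgraphs.

\begin{theorem}\label{thm:dichotomy}
Let $\mathcal G$ be a hereditary class and $\ell\in\{1,2,\dots,\infty\}$. Consider \BOCC{} with $c\equiv\ell$ and blue graph in $\mathcal G$. If $\ell\ge3$ and $\mathcal G$ contains all stars, then this problem is \cclass{NP}-hard for $k=2$. In all other cases, it is fixed-parameter tractable in $k$.
\end{theorem}
\begin{proof}
The first statement is Proposition~\ref{prop:star}. If $\ell\le2$, then $q=0$. If $K_{1,r}\notin\mathcal G$, then $q<r$, because a neutral star is an induced star of the blue graph. In both cases Theorem~\ref{thm:main} applies.
\end{proof}

Taking $\ell=\infty$, we obtain the same dichotomy for the cut problem.

\begin{corollary}
On a hereditary class of graphs, \MCVS{} parameterized by the number of splits is \cclass{para-NP}-hard if the class contains all stars, and fixed-parameter tractable otherwise.
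\end{corollary}

\section{Conclusion}
\label{sec:conclusion}

We have shown that the fixed-parameter tractability of \problem{Multicut} survives vertex splitting, unless a vertex that may join three clusters has many pairwise uncompared blue neighbors. The known hardness of clustering incomplete data with splits is thus due entirely to a coloring problem around such vertices.

We did not optimize the running time, and we ask whether $k^{O(k)}n^{O(1)}$ is possible for bounded $q$, as it is for \problem{Multicut}~\cite{chu}. The dependence on $q$ must be exponential under the Exponential Time Hypothesis, but we do not know whether $f(k)\,2^{O(q)}n^{O(1)}$ can be achieved. It would also be interesting to allow a different price for splitting each vertex. Our pushing argument does not extend to this setting. Finally, one can ask for the counterpart of Theorem~\ref{thm:dichotomy} in which the red graph is restricted and the blue graph is arbitrary.

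\end{document}
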